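# A Short Proof of the O(n³L) Bound for Primal-Dual Path Following

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Adler showed that a primal-dual Newton step keeps its iterate close to the central path even if the Newton matrix is built from values that are off by ten percent. We give a short proof of this theorem, with the same algorithm, hypotheses and parameters, and a slightly better bound on the step. The proof needs no lemmas, projections or weighted norms. It estimates one error vector and then reads the Newton equation in two ways. We also derive the consequence that a linear program with $n$ variables, full row rank and integer data of size $L$ can be solved in $O(\sqrt n\,L)$ iterations and $O(n^3L)$ exact arithmetic operations.

**Key words:** linear programming, interior-point methods, path following, partial updating.

## 1. Introduction

The subject of this paper is the linear program

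$$
\min\ c^Tx\qquad\text{subject to}\qquad Ax=b,\quad x\ge 0,
$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. After Karmarkar's algorithm [3], Renegar [12] obtained an interior-point method with $O(\sqrt n\,L)$ iterations. Vaidya [14] and Gonzaga [2] brought the total work down to $O(n^3L)$ arithmetic operations. Monteiro and Adler [9, 10] reached this bound with a primal-dual method, building on Megiddo [6] and on Kojima, Mizuno and Yoshise [4]. Their main result, Theorem 4.1 of [9], says that a step computed from an approximate Newton matrix is short and preserves closeness to the central path.

The proof in [9] rescales the step by square roots of the ratios of the approximate primal and dual variables. In that scaling the Newton equation is an orthogonal decomposition, and most of the work goes into carrying estimates into the scaling and back out. The simplest later treatments we know are those of Wright [15, Chapter 5], Mehlhorn and Saxena [7] (which includes a variant due to Karrenbauer), and Lee and Vempala [5, Section 2]. They use this kind of scaling, or an equivalent weighted sum of squares, and they assume the exact Newton matrix, so they do not give the theorem. Lee and Vempala [5, Section 3] allow an approximate matrix in a different algorithm, analyzed with a projection lemma and a hyperbolic cosine potential. Gondzio [1] allows a residual in the Newton equation, but assumes a bound on it.

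We do not make the decomposition exact. After the normalization $x=e$, where $e$ is the vector of ones, the Newton equation says that the sum of two orthogonal vectors equals a small vector plus a small fraction of their own size. This bounds the step at once. The same equation then gives the distance of the new point from the path. The approximation of the matrix costs a single inequality, (4.2) below.

The ingredients have precedents. Normalizing the iterate to $e$ goes back to [3]. Scaling by the primal variable alone, and absorbing the deviation from the path into the left side of an inequality, is a technique from semidefinite programming; see Monteiro [8] and Monteiro and Tsuchiya [11]. Our contribution is to absorb the error of the approximate matrix in the same way, and to show that this one estimate yields all of Theorem 4.1 with its original constants. The arguments of Sections 5 and 6 are versions of standard ones. We include them so that the complexity bound is proved in full.

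Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 states and proves the main theorem. Section 5 counts the matrix updates, and Section 6 treats the starting point and exact termination. Section 7 compares the proofs and covers convex quadratic programming.

## 2. Theoretical Background

Products and quotients of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm. We use freely that $\|uv\|\le\|u\|_\infty\|v\|\le\|u\|\,\|v\|$. The primal and dual problems are

$$
(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad
(D)\quad \max\{b^Ty: A^Ty+z=c,\ z\ge0\}.
$$

We assume throughout that $\operatorname{rank}A=m$. Put

$$
S=\{x: Ax=b,\ x>0\},\qquad T=\{(y,z):A^Ty+z=c,\ z>0\}.
$$

The duality gap of a feasible triple $w=(x,y,z)$ is

$$
g(w)=c^Tx-b^Ty=x^T(c-A^Ty)=x^Tz. \tag{2.1}
$$

For $\mu>0$, call $w$ **$\mu$-centered** if $w\in S\times T$ and

$$
\|xz-\mu e\|\le 0.1\,\mu. \tag{2.2}
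$$

Such a point has $x_iz_i\le1.1\mu$ for every $i$, and therefore

$$
g(w)\le 1.1\,n\mu. \tag{2.3}
$$

The central path consists of the points of $S\times T$ with $xz=\mu e$ for some $\mu>0$. We will not need any of its properties.

## 3. The Algorithm

The method of [9] moves from $w$ to $\hat w=w-\Delta w$, where $\Delta w=(\Delta x,\Delta y,\Delta z)$ solves

$$
\bar z\,\Delta x+\bar x\,\Delta z=xz-\hat\mu e, \tag{3.1a}
$$

$$
A\Delta x=0,\qquad A^T\Delta y+\Delta z=0. \tag{3.1b}
$$

Here $\bar x$ and $\bar z$ are any positive vectors with

$$
|x_i-\bar x_i|\le0.1\,\bar x_i,\qquad |z_i-\bar z_i|\le0.1\,\bar z_i\qquad(i=1,\dots,n), \tag{3.2}
$$

and the new parameter is

$$
\hat\mu=\mu\,(1-0.1/\sqrt n). \tag{3.3}
$$

The choice $\bar x=x$, $\bar z=z$ gives the exact Newton step. The constants in (2.2), (3.2) and (3.3) are the parameters $\theta=\gamma=\delta=0.1$ of [9].

Let $W=\operatorname{diag}(\bar x/\bar z)$ and $h=(xz-\hat\mu e)/\bar z$. The matrix $H=AWA^T$ is positive definite, and elimination shows that (3.1) has the unique solution

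$$
\Delta y=-H^{-1}Ah,\qquad \Delta z=-A^T\Delta y,\qquad \Delta x=h-W\Delta z. \tag{3.4}
$$

**Algorithm 3.1.** The input is a $\mu^0$-centered point $w^0$ and a tolerance $\varepsilon>0$. For $k=0,1,2,\dots$:

1. Stop if $g(w^k)\le\varepsilon$.
2. Pick $\bar x,\bar z$ satisfying (3.2) for $w=w^k$.
3. Put $\mu^{k+1}=\mu^k(1-0.1/\sqrt n)$, and let $\Delta w^k$ solve (3.1) with $w=w^k$ and $\hat\mu=\mu^{k+1}$.
4. Put $w^{k+1}=w^k-\Delta w^k$.

As in [9], we count exact arithmetic operations at unit cost.

## 4. Convergence Results

The following is Theorem 4.1 of [9], with $3/11=0.2727\ldots$ in place of $0.28$.

**Theorem 4.1.** *Let $w$ be $\mu$-centered, let $\bar x,\bar z>0$ satisfy (3.2), and let $\hat\mu$ be given by (3.3). Let $\Delta w$ solve (3.1), and put $\hat w=(\hat x,\hat y,\hat z)=w-\Delta w$. Then*

*(a) $\hat w\in S\times T$, $\ \|\Delta x/x\|\le 3/11$ and $\|\Delta z/z\|\le 3/11$;*

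*(b) $\|\hat x\hat z-\hat\mu e\|\le0.1\,\hat\mu$;*

*(c) $g(\hat w)\le1.1\,n\hat\mu$.*

We first note the resulting iteration bound.

**Corollary 4.2.** *Every iterate $w^k$ of Algorithm 3.1 is $\mu^k$-centered, and every step obeys the bounds in (a). The number of steps is at most*

$$
\max\bigl\{0,\ \lceil 10\sqrt n\,\ln(1.1\,n\mu^0/\varepsilon)\rceil\bigr\}.
$$

*Proof.* The first sentence follows from Theorem 4.1 by induction. Then (2.3) gives $g(w^k)\le1.1\,n\mu^0\exp(-0.1k/\sqrt n)$. ∎

**Proof of Theorem 4.1.** By (3.1b),

$$
\Delta x^T\Delta z=-(A\Delta x)^T\Delta y=0. \tag{4.1}
$$

We derive the norm bounds in (a) and (b) from (2.2), (3.1a), (3.2), (3.3) and (4.1) alone. These relations, and the bounds to be proved, are unchanged if we divide $x,\bar x,\Delta x$ by $x$, multiply $z,\bar z,\Delta z$ by $x/\mu$, and divide $\mu,\hat\mu$ by $\mu$. So assume that $x=e$ and $\mu=1$. Then

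$$
\|z-e\|\le \tfrac1{10},\qquad \|z-\hat\mu e\|\le\tfrac15,\qquad \hat\mu\ge0.9 .
$$

Write $u=\Delta x$, $v=\Delta z$ and $t=\|u+v\|$. By (4.1), $t^2=\|u\|^2+\|v\|^2$.

The error caused by the approximate matrix is

$$
E=(\bar z-z)u+(\bar x-e)v .
$$

By (3.2), $|\bar z_i-z_i|\le z_i/9\le1.1/9$ and $|\bar x_i-1|\le1/9$. Since $1.1^2+1<1.5^2$, the Cauchy–Schwarz inequality gives

$$
\|E\|\le\frac{1.1\|u\|+\|v\|}{9}\le\frac t6. \tag{4.2}
$$

Equation (3.1a) says that $zu+v+E=z-\hat\mu e$. Rearrange it in two ways:

$$
u+v=(z-\hat\mu e)-(z-e)u-E,\qquad\quad (e-u)(z-v)-\hat\mu e=uv+E. \tag{4.3}
$$

The first identity gives $t\le\frac15+\frac t{10}+\frac t6$. Hence $\|\Delta x/x\|=\|u\|\le t\le\frac3{11}$. The second now gives

$$
\|\hat x\hat z-\hat\mu e\|\le\frac{t^2}2+\frac t6\le\frac{10}{121}<0.09\le0.1\,\hat\mu,
$$

which is (b).

Return to the original variables. The five relations we used are symmetric in the letters $x$ and $z$, so also $\|\Delta z/z\|\le3/11$. Thus $\hat x>0$ and $\hat z>0$, and (3.1b) preserves the equality constraints. This proves (a). Finally, $\hat w$ is $\hat\mu$-centered, so (c) is (2.3). ∎

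## 5. Choosing $\bar x$ and $\bar z$

Following [9], we change an approximate value only when (3.2) forces us to.

**Updating scheme 5.1.** At iteration $0$, set $(\bar x,\bar z)=(x^0,z^0)$. At iteration $k>0$, reset $(\bar x_i,\bar z_i)$ to $(x_i^k,z_i^k)$ for each $i$ such that

$$
\text{(i)}\ \ |x_i^k-\bar x_i|>0.1\,\bar x_i\qquad\text{or}\qquad\text{(ii)}\ \ |z_i^k-\bar z_i|>0.1\,\bar z_i .
$$

After these resets, (3.2) holds. The next bound is stated in [9] with the constant $4.5$, with a reference to [2] for the argument. The idea of charging each reset to the movement of its coordinate is Karmarkar's [3].

**Proposition 5.2.** *During $K$ steps of Algorithm 3.1 with scheme 5.1, condition (i) holds for at most $3\sqrt n\,K$ pairs $(i,k)$. The same is true of condition (ii).*

*Proof.* Suppose that (i) holds for $(i,k)$. Let $j<k$ be the last earlier iteration at which $\bar x_i$ was set. Then $\bar x_i=x_i^j$, and $x_i^l\le1.1\,\bar x_i$ for $j\le l<k$. Therefore

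$$
\sum_{l=j}^{k-1}\frac{|\Delta x_i^l|}{x_i^l}\ \ge\ \frac{|x_i^k-x_i^j|}{1.1\,\bar x_i}\ >\ \frac1{11}.
$$

For a fixed $i$ these ranges of $l$ are disjoint. By Corollary 4.2, the number of pairs is therefore at most

$$
11\sum_{l=0}^{K-1}\|\Delta x^l/x^l\|_1\le 11\,K\sqrt n\cdot\frac3{11}=3\sqrt n\,K .
$$

The proof for (ii) is identical. ∎

**Corollary 5.3.** *Started at a $\mu^0$-centered point, Algorithm 3.1 with scheme 5.1 reaches a gap of at most $\varepsilon$ in $O\bigl(n^3\log(2+n\mu^0/\varepsilon)\bigr)$ arithmetic operations.*

*Proof.* The first inverse $H^{-1}$ costs $O(n^3)$ operations. A reset adds a term $\alpha aa^T$ to $H$, where $a$ is a column of $A$ and $\alpha$ is a scalar. The Sherman–Morrison formula

$$
(H+\alpha aa^T)^{-1}=H^{-1}-\frac{\alpha\,(H^{-1}a)(H^{-1}a)^T}{1+\alpha\,a^TH^{-1}a}
$$

updates the inverse in $O(n^2)$ operations. Its denominator is nonzero, being the ratio of the determinants of two positive definite matrices. By (3.4), the rest of a step costs $O(n^2)$. By Proposition 5.2, $K$ steps therefore cost $O(n^3+n^{2.5}K)$, and Corollary 4.2 bounds $K$. ∎

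## 6. Initialization and Termination of the Algorithm

In this section $A,b,c$ are integral. Their size is $L=\sum_\alpha\bigl(1+\lceil\log_2(1+|\alpha|)\rceil\bigr)$, where $\alpha$ runs over all their entries.

**Theorem 6.1.** *For integer data of size $L$ with $\operatorname{rank}A=m$, one can find optimal solutions of $(P)$ and $(D)$, or determine that $(P)$ has no optimal solution, with $O(\sqrt n\,L)$ steps of Algorithm 3.1 and $O(n^3L)$ arithmetic operations in total.*

The proof uses two classical devices: rounding to a vertex, and an artificial problem with a large cost. Similar artificial problems appear in [7, 9].

**Lemma 6.2.** *Suppose that the data are integral and that every minor of $A$ is at most $\Lambda$ in absolute value. From a feasible triple $w$ with $g(w)<\Lambda^{-2}$, optimal solutions of $(P)$ and $(D)$ can be computed in $O(n^3)$ operations.*

*Proof.* Choose any basis of $A$ and compute its tableau. While some nonbasic $x_j$ is positive, vary $x_j$ and the basic variables so as to keep $Ax=b$. Move in the direction that lowers the cost, or that lowers $x_j$ if the cost is constant. The cost is bounded below by weak duality, so some nonnegativity constraint blocks the move. If $x_j$ is still positive at that point, pivot it into the basis in place of a blocking variable. Each round costs $O(n^2)$ operations and reduces the number of positive nonbasic variables. After at most $n$ rounds we have a vertex whose cost is no larger than that of $x$.

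Let the rows of $N$ form a basis of $\ker A$, and fix a feasible $x$. By (2.1), problem $(D)$ is equivalent to $\min\{x^Tz:Nz=Nc,\ z\ge0\}$. The same procedure therefore gives a vertex of $(D)$ without lowering $b^Ty$.

By Cramer's rule, the objective values of the two vertices are fractions with denominators at most $\Lambda$. They differ by less than $\Lambda^{-2}$, so they are equal, and both vertices are optimal. ∎

*Proof of Theorem 6.1.* Put $\lambda=2^L$, so that $\lambda\ge n+1$ and $\lambda\ge\prod_\alpha(1+|\alpha|)$. This product bounds $\sum_\alpha|\alpha|$, and it bounds the absolute value of every minor of $\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$. Let $M=10\lambda^3$ and $d=b-\lambda Ae$, and note that $\|d\|_1\le\lambda^2$. Define

$$
(P')\quad\min\{c^Tx+M\tau:\ Ax+\tau d=b,\ \ e^Tx+\sigma=(n+1)\lambda,\ \ x,\sigma,\tau\ge0\}.
$$

Its dual maximizes $b^Ty+(n+1)\lambda\eta$. The dual slacks belonging to $x$, $\sigma$ and $\tau$ are, respectively,

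$$
c-A^Ty-\eta e,\qquad -\eta,\qquad M-d^Ty .
$$

Take $(x,\sigma,\tau)=(\lambda e,\lambda,1)$ and $(y,\eta)=(0,-M/\lambda)$. This pair is strictly feasible, and the products of the variables with their slacks are $(Me+\lambda c,\,M,\,M)$. Since $\lambda\|c\|\le0.1M$, the pair is $M$-centered.

The constraint matrix of $(P')$ has full row rank. Expanding along its last row and along the column of $\tau$ bounds its minors by $(n+1)\lambda^2\lambda\le\lambda^4$. Run Algorithm 3.1 with scheme 5.1 on $(P')$, with $\mu^0=M$ and $\varepsilon=\lambda^{-9}$, and then apply Lemma 6.2. By Corollaries 4.2 and 5.3, this produces an optimal pair for $(P')$ and its dual within the stated bounds.

If this pair has $\tau=\eta=0$, then its parts $x$ and $y$ are feasible for $(P)$ and $(D)$ with equal objective values, so they are optimal.

It remains to show that $\tau=\eta=0$ whenever $(P)$ has an optimal solution. In that case $(P)$ and $(D)$ have optimal basic solutions $x^*$ and $y^*$ with equal values (see [13]). By Cramer's rule their entries are at most $\lambda$ in absolute value. Put $\sigma^*=(n+1)\lambda-e^Tx^*$. Then $\sigma^*>0$ and $M-d^Ty^*>0$. The points $(x^*,\sigma^*,0)$ and $(y^*,0)$ are feasible for $(P')$ and its dual with equal values, so they are optimal. Complementary slackness with these two points forces $\eta=0$ and $\tau=0$ in every optimal pair. ∎

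## 7. Remarks and Extensions

(1) In [9], Theorem 4.1 rests on Proposition 4.6 and Lemmas 4.7 and 4.8, and the argument occupies displays (4.10)–(4.49). It introduces the scaling $(\bar x/\bar z)^{1/2}$, bounds the products $\bar x_i\bar z_i$ from both sides, and bounds the scaled step. It then converts back, once for the step length and again for the error terms. Our proof shares with it the orthogonality (4.1), the bound on $\|xz-\hat\mu e\|$ and the second identity in (4.3). The scaling, the two-sided bounds and the conversions are all replaced by (4.2), which is used twice.

(2) The exact Newton step, which is the case treated in [7], [15, Chapter 5] and [5, Section 2], has $E=0$. With our parameters, the whole estimate then reads $t\le\frac15+\frac t{10}$, so that $t\le\frac29$ and $\|\hat x\hat z-\hat\mu e\|\le t^2/2\le\frac2{81}$.

(3) The proof uses (3.3) only through $|\hat\mu-\mu|\le0.1\mu/\sqrt n$. One may therefore replace $\sqrt n$ by $\lceil\sqrt n\,\rceil$ in the algorithm. For integer data, all iterates in Section 6 are then rational, and the asymptotic bounds are unchanged.

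### 7.1. Convex Quadratic Programming

Let the objective be $c^Tx+\frac12x^TQx$, with $Q$ symmetric positive semidefinite. This extension was announced in [9] and carried out in Part II of [10]. The dual constraint becomes $A^Ty+z-Qx=c$, and the duality gap is still $x^Tz$. The last equation of (3.1b) becomes $A^T\Delta y+\Delta z-Q\Delta x=0$, so (4.1) is replaced by

$$
\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0 .
$$

The step is again uniquely defined. Indeed, a solution of the homogeneous system has $0\le\Delta x^T\Delta z=-\sum_i(\bar z_i/\bar x_i)\Delta x_i^2$, which forces $\Delta x$, $\Delta z$ and $\Delta y$ to vanish in turn.

In the proof of Theorem 4.1, define $t$ by $t^2=\|u\|^2+\|v\|^2$. Then $t\le\|u+v\|$, which is all that the proof needs. Thus Theorem 4.1, Corollary 4.2 and Proposition 5.2 hold for convex quadratic programs, given a centered starting point, with $S\times T$ replaced by the set of strictly feasible triples.

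## References

[1] J. Gondzio, Convergence analysis of an inexact feasible interior point method for convex quadratic programming, arXiv:1208.5960.

[2] C. C. Gonzaga, An algorithm for solving linear programming problems in $O(n^3L)$ operations, in: N. Megiddo, ed., *Progress in Mathematical Programming*, Springer, 1989.

[3] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica* 4 (1984) 373–395.

[4] M. Kojima, S. Mizuno and A. Yoshise, A primal-dual interior point algorithm for linear programming, in: *Progress in Mathematical Programming*, Springer, 1989.

[5] Y. T. Lee and S. S. Vempala, Tutorial on the robust interior point method, arXiv:2108.04734.

[6] N. Megiddo, Pathways to the optimal set in linear programming, in: *Progress in Mathematical Programming*, Springer, 1989.

[7] K. Mehlhorn and S. Saxena, A still simpler way of introducing the interior-point method for linear programming, arXiv:1510.03339.

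[8] R. D. C. Monteiro, Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions, *SIAM Journal on Optimization* 8 (1998).

[9] R. D. C. Monteiro and I. Adler, An $O(n^3L)$ primal-dual interior point algorithm for linear programming, technical report, University of California, Berkeley, 1987.

[10] R. D. C. Monteiro and I. Adler, Interior path following primal-dual algorithms. Part I: Linear programming; Part II: Convex quadratic programming, *Mathematical Programming* 44 (1989) 27–41 and 43–66.

[11] R. D. C. Monteiro and T. Tsuchiya, Polynomiality of primal-dual algorithms for semidefinite linear complementarity problems based on the Kojima–Shindoh–Hara family of directions, *Mathematical Programming* 84 (1999).

[12] J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, *Mathematical Programming* 40 (1988) 59–93.

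[13] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[14] P. M. Vaidya, An algorithm for linear programming which requires $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations, *Mathematical Programming* 47 (1990) 175–201.

[15] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, 1997.
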